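# Sharp residual exponents for physics-informed neural networks for the heat equation under imperfect contact conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oh and Jo bounded the squared piecewise $H^1$-error of an axis-augmented tanh network for the Kapitza problem by the square root of its residual, with a constant depending on the $C^1$-norm of the network. We determine how far this exponent can be raised, for an inclusion in a square or cube and exactly integrated residuals. For a piecewise polynomial solution, consider the largest squared error among networks with at most $S$ hidden nodes, residual at most $\varepsilon$, and $C^1$-error at most one. It is of order $\varepsilon$ for fixed, sufficiently large $S$. It equals $\varepsilon^{2/3+o(1)}$ when $C\ln\ln(1/\varepsilon)\le S=o(\sqrt{\ln(1/\varepsilon)})$, and it is of order $\varepsilon^{1/2}$ when $S$ is unrestricted. The first regime rests on a Korn-type inequality: on tanh networks of any fixed architecture, with arbitrary weights, the $L^2$-norms of $v$ and $\Delta v$ control the $H^2$-norm without any boundary condition. Its constant is not effective, and we show that it must be enormous. For $n\ge2$ hidden layers of sufficiently large width $N$, every exponent above $2/3$ requires a constant of at least $\exp(c(N/5)^n)$, whereas the exponent $2/3$ holds with the constant $C4^{(nN)^2}$. For the arctan activation, every exponent above $2/3$ already fails with two hidden layers of four nodes.

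**Keywords:** physics-informed neural network; imperfect contact; lower bound; Korn inequality; o-minimality

**Mathematics Subject Classification:** 65N12, 65N15, 68T07, 03C64

## 1. Introduction

At an imperfect contact between two materials, the temperature jumps by an amount proportional to the heat flux. Oh and Jo [1] solved this problem by a physics-informed neural network (PINN) with an extra input that labels the subdomain, an idea due to Hu, Lin and Lai [2]. Their main estimate [1, Theorem 3.3] bounds the squared piecewise $H^1$-error by $C(\mathcal R+\mathcal R^{1/2})$, where $\mathcal R$ is the residual and $C$ depends on the $C^1$-norm of the network. Thus the error is only guaranteed to decay like the fourth root of the residual. Estimates with constants of this kind also appear in [3].

Over all smooth functions, some loss is unavoidable. Müller and Zeinhofer [4] showed that an $L^2$ boundary penalty controls the $H^{1/2}$-error and no stronger Sobolev norm. The known remedies change the method. They use stronger boundary or interface norms [5, 6], impose the boundary values exactly [4, 7], or restrict training to networks whose residuals satisfy inverse inequalities [8]. However, the obstruction in [4] reaches networks only through density, that is, as their size tends to infinity, while the computations in [1] use two hidden layers of 5 to 40 nodes. It leaves open what holds for networks of limited size. Compactness gives no immediate answer, because these sets of networks are not closed and their weights can diverge [9, 10].

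In this work, we answer this question for the unmodified residual of [1] and unrestricted weights. The contributions are as follows.

1) For every fixed architecture, the squared $H^2$-error is bounded linearly by the residual, with no dependence on a $C^1$-norm (Theorem 3.6). This follows from a Korn-type inequality for tanh networks (Theorem 3.5).

2) Under a $C^1$-bound and for piecewise $C^2$ solutions, the exponent $1/2$ improves to $2/3$, with a constant whose logarithm is quadratic in the number of nodes (Theorem 3.2).

3) The exponent $2/3$ is a threshold. For piecewise polynomial solutions and sufficiently wide networks, any larger exponent forces a constant that is doubly exponential in the depth (Theorem 4.2). Matching upper and lower bounds give the three regimes stated in the abstract (Theorem 4.3).

4) For piecewise polynomial sources, the residual can be driven to zero with a fixed architecture if and only if the solution is piecewise polynomial (Corollary 3.7).

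Several ideas come from earlier work. For homogeneous linear systems with constant coefficients, Smith [11] tied coercivity without boundary conditions to the null space consisting of polynomials. We show that the Laplacian behaves like such a system on a fixed architecture, because *every harmonic limit of such networks is a polynomial*. Borgard and Miller [12] proved that harmonic exponential terms are polynomials, and [13] reports an extension by Miller to definable harmonic functions on all of $\mathbb R^d$. Our limits are given only locally, and the main step is to show that they extend to the whole space. Yarotsky [14] described the limits of shallow sine networks. We also use Simon's scaling argument [15], and Khovanskii's zero bound, which Karpinski and Macintyre [16] applied to sigmoidal networks.

Section 2 fixes the setting. The upper bounds are proved in Section 3, and the lower bounds and examples are given in Section 4. Section 5 concludes. Two appendices treat limits of networks and the building blocks of the examples.

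## 2. Setting

We write $\|\cdot\|_{j,G}$ for the norm of $H^j(G)$. Unless stated otherwise, positive constants $c,C$ may depend on the geometry, the coefficients and the exact solution, but not on the network or its architecture.

### 2.1. Heat equation under imperfect contact

Let $d\in\{2,3\}$ and $\Omega=(-1,1)^d$. Let $\Omega^-$ be a Lipschitz domain with closure in $\Omega$, such that $\Omega^+=\Omega\setminus\overline{\Omega^-}$ is connected. Let $\Gamma=\partial\Omega^-$, with normal $\mathbf n$ pointing into $\Omega^+$. We put $v^\pm=v|_{\Omega^\pm}$ and $[v]=v^+-v^-$. For constants $k^\pm,\alpha>0$, the problem is

$$
\begin{aligned}
-k^\pm\Delta T&=f &&\text{in }\Omega^\pm,\\
[T]=\alpha k^-\partial_{\mathbf n}T^-,\qquad [k\partial_{\mathbf n}T]&=0 &&\text{on }\Gamma,\\
T&=g &&\text{on }\partial\Omega,
\end{aligned}\tag{2.1}
$$

with $f\in L^2(\Omega)$ and $g\in L^2(\partial\Omega)$. The broken norms $\|\cdot\|_{j,\Omega^\pm}$ and $\|\cdot\|_{C^1(\Omega^\pm)}$ are formed from the two subdomains, as in [1]. The word *piecewise* refers to these two subdomains, up to their boundaries.

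### 2.2. Networks and residuals

Let $\phi^{aug}=L_n\circ\tanh\circ\cdots\circ\tanh\circ L_0$ be a network in the variables $(x,z)$, with $n$ hidden layers of at most $N$ nodes and arbitrary affine maps $L_i$. The class $\mathcal N_{n,N}^\pm$ consists of the functions $\phi$ with $\phi^\pm=\phi^{aug}(\cdot,\pm1)$. The residual is $\mathcal R=\mathcal R^\Omega+\mathcal R^\Gamma+\mathcal R^\partial$, where

$$
\begin{aligned}
\mathcal R^\Omega(\phi)&=\|k\Delta\phi+f\|_{0,\Omega^\pm}^2,\qquad \mathcal R^\partial(\phi)=\|\phi-g\|_{0,\partial\Omega}^2,\\
\mathcal R^\Gamma(\phi)&=\|[\phi]-\alpha k^-\partial_{\mathbf n}\phi^-\|_{0,\Gamma}^2+\|[k\partial_{\mathbf n}\phi]\|_{0,\Gamma}^2 .
\end{aligned}
$$

A subscript $0$ denotes the data $f=g=0$, so that $\mathcal R(\phi)=\mathcal R_0(T-\phi)$.

The constant in [1, Theorem 3.3] is uniform on the sets

$$
\mathcal B_{n,N}=\{\phi\in\mathcal N^\pm_{n,N}:\|T-\phi\|_{C^1(\Omega^\pm)}\le1\}.
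$$

We measure possible improvements in two ways. First, $K_\beta(n,N)\in[0,\infty]$ is the least constant such that

$$
\|T-\phi\|_{1,\Omega^\pm}^2\le K_\beta(n,N)\,\mathcal R(\phi)^\beta\qquad\text{for all }\phi\in\mathcal B_{n,N}.
$$

Second, the worst-case error is

$$
E(\varepsilon,S)=\sup\{\|T-\phi\|^2_{1,\Omega^\pm}:\ \phi\in\mathcal B_{n,N},\ nN\le S,\ \mathcal R(\phi)\le\varepsilon\}.
$$

The estimate of [1] says that $K_{1/2}(n,N)\le C$.

### 2.3. Families of formulas

A *formula* $F(x,\theta)$ is built from $x\in\mathbb R^d$, $\theta\in\mathbb R^p$ and real constants by finitely many applications of $+$, $\times$, $\exp$ and $\tanh$. Its *family* is $\mathcal F=\{F(\cdot,\theta):\theta\in\mathbb R^p\}$. For fixed $(n,N)$, the functions $\phi^\pm$ lie in one family, and so do their differences.

We call a family *invariant* if it is preserved by all maps $v\mapsto a\,v(Bx+y)+q(x)$, where $a\in\mathbb R$, $B$ is a matrix, $y\in\mathbb R^d$, and $q$ is a polynomial of degree at most two. Every family lies in an invariant one, obtained by treating $a,B,y,q$ as further parameters.

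## 3. Error estimates

This section has two main results.

- (Theorem 3.2) For piecewise $C^2$ solutions, $K_{2/3}(n,N)\le C4^{(nN)^2}$.
- (Theorem 3.6) For piecewise $H^2$ solutions and each fixed architecture, the squared $H^2$-error is at most a constant times the residual.

### 3.1. Error bound with exponent 2/3

We start with the standard energy estimate. It shows that the interface residual needs no square root.

**Lemma 3.1.** *For $v\in H^2(\Omega^\pm)$,*

$$
\|v\|_{1,\Omega^\pm}^2\le C\big(\mathcal R_0^\Omega(v)+\mathcal R_0^\Gamma(v)+\|v\|^2_{H^{1/2}(\partial\Omega)}\big).
$$

*Proof.* Let $a(v,w)=(k\nabla v,\nabla w)_{\Omega^\pm}+\alpha^{-1}([v],[w])_\Gamma$. This form is bounded on $H^1(\Omega^\pm)$. By the Poincaré inequality [1, Lemma 3.2], it is coercive on the functions that vanish on $\partial\Omega$. For such $w$, Green's formula gives

$$
a(v,w)=-(k\Delta v,w)_{\Omega^\pm}+\alpha^{-1}([v]-\alpha k^-\partial_{\mathbf n}v^-,[w])_\Gamma-([k\partial_{\mathbf n}v],w^+)_\Gamma .
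$$

By the trace theorem, the right side is at most $C(\mathcal R_0^\Omega(v)+\mathcal R_0^\Gamma(v))^{1/2}\|w\|_{1,\Omega^\pm}$. Now take $w=v-G$, where $G\in H^1(\Omega)$ is a bounded lifting of $v|_{\partial\Omega}$. □

We also use the interpolation inequality

$$
\|v\|^2_{H^{1/2}(\partial\Omega)}\le C\|v\|_{0,\partial\Omega}\|v\|_{1,\partial\Omega}.\tag{3.1}
$$

Bounding the last factor by the $C^1$-norm recovers $K_{1/2}\le C$. A network of limited size does better, because it cannot oscillate much.

**Theorem 3.2.** *Suppose that $T$ is piecewise $C^2$. For all $n,N$ and all $\phi\in\mathcal B_{n,N}$,*

$$
\|T-\phi\|_{1,\Omega^\pm}^2\le C\Big(\mathcal R^\Omega(\phi)+\mathcal R^\Gamma(\phi)+4^{(nN)^2}\mathcal R^\partial(\phi)^{2/3}\Big).
$$

*In particular, $K_\beta(n,N)\le C4^{(nN)^2}$ for $0<\beta\le2/3$.*

*Proof.* Let $S=nN$ and $v=T-\phi$. Let $I\subset\partial\Omega$ be an axis-parallel segment of length 2, and let primes denote derivatives along $I$.

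Order the node outputs $y_1,\dots,y_S$ of $\phi^{aug}(\cdot,1)$ by layers. The derivative of a node in layer $l$ is a polynomial of degree at most $2l$ in that node and earlier ones. Hence the $y_i$ form a Pfaffian chain of order $S$ and degree $2n$, and $\phi'$ is a polynomial of degree at most $2n$ in them.

Khovanskii's theorem [17, Theorem 3.1] states, in one variable, that a polynomial of degree $b$ in a chain of order $S$ and degree $a$ has at most $2^{S(S-1)/2}b(a+b)^S$ simple zeros. So, for almost every $\tau$, the equation $\phi'=\tau$ has at most

$$
Z=2^{S(S-1)/2}\,2n\,(4n)^S\le16^{S^2}
$$

solutions. By the area formula, $\int_I|\phi''|\le2Z\sup_I|\phi'|\le CZ$. Therefore $\int_I|v''|\le CZ$.

Since $|v|,|v'|\le1$, we have $|v|\ge\frac12\sup_I|v|$ on an interval of length $\frac12\sup_I|v|$. Thus $\sup_I|v|^3\le8\int_Iv^2$. Integration by parts now gives

$$
\int_I|v'|^2\le\sup_I|v|\,\Big(2+\int_I|v''|\Big)\le CZ\Big(\int_Iv^2\Big)^{1/3}.
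$$

We sum over the faces. When $d=3$, we also integrate over parallel segments and use Jensen's inequality. This yields $\|v\|_{1,\partial\Omega}^2\le CZ\,\mathcal R^\partial(\phi)^{1/3}$, and (3.1) gives

$$
\|v\|^2_{H^{1/2}(\partial\Omega)}\le CZ^{1/2}\mathcal R^\partial(\phi)^{2/3}.
$$

Lemma 3.1 proves the first claim. The second follows because the error is bounded on $\mathcal B_{n,N}$. □

### 3.2. A Korn-type inequality for tanh networks

The following lemma is proved in Appendix A.

**Lemma 3.3.** *If functions from one family converge locally uniformly on a connected open set to a harmonic function $u$, then $u$ is a polynomial.*

Lemma 3.3 gives no bound on the degree. The next lemma is a substitute for such a bound.

**Lemma 3.4.** *Let $\mathcal F$ be an invariant family and $Q$ a bounded convex open set. There is $C_0=C_0(Q,\mathcal F)$ such that every harmonic, locally uniform limit $u$ of $\mathcal F$ on $Q$ satisfies*

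$$
\sup_Q|D^2u|\le C_0\|D^2u\|_{0,Q}.
$$

*Proof.* Let $H(u)$ be the Hölder seminorm of order $1/2$ of $D^2u$ on $Q$. It is finite by Lemma 3.3. Averaging over $Q\cap B(x,\tau)$ gives

$$
\sup_Q|D^2u|\le\tau^{1/2}H(u)+C\tau^{-d/2}\|D^2u\|_{0,Q},\qquad 0<\tau\le1 .
$$

So it suffices to prove $H(u)\le C\|D^2u\|_{0,Q}$.

If this fails, there are harmonic limits $u_j$ with $H(u_j)=1$ and $\|D^2u_j\|_{0,Q}\to0$. Then $\sup_Q|D^2u_j|\to0$. Choose distinct $x_j,y_j\in Q$ with

$$
|D^2u_j(x_j)-D^2u_j(y_j)|\ge\tfrac12r_j^{1/2},\qquad r_j=|x_j-y_j|.
$$

Necessarily $r_j\to0$. Let $q_j$ be the second-order Taylor polynomial of $u_j$ at $x_j$, and put

$$
U_j(\xi)=r_j^{-5/2}(u_j-q_j)(x_j+r_j\xi),\qquad \xi\in Q_j=(Q-x_j)/r_j .
$$

Each $U_j$ is a harmonic limit of $\mathcal F$ on $Q_j$ and vanishes at $0$ together with its first two derivatives. Its Hessian has Hölder seminorm one. At the unit vector $\xi_j=(y_j-x_j)/r_j$ we have $|D^2U_j(\xi_j)|\ge1/2$.

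Along a subsequence, $\xi_j\to\xi_*$, and the convex sets $\overline{Q_j}$ converge locally to a closed convex set $Q_\infty$ that contains $0$ and $\xi_*$. Since $Q$ contains a ball, $Q_\infty$ contains an infinite open cone. Every compact subset of $\operatorname{int}Q_\infty$ eventually lies in $Q_j$. By the Arzelà–Ascoli theorem, we may assume that $U_j\to U$ in $C^2_{loc}(\operatorname{int}Q_\infty)$.

A diagonal argument shows that $U$ is a harmonic limit of $\mathcal F$, so $U$ is a polynomial. The bound $|D^2U(\xi)|\le|\xi|^{1/2}$ on $Q_\infty$ forces $D^2U$ to be constant, and then zero. But at an interior point $\xi$ with $|\xi-\xi_*|<1/16$, we have $|D^2U_j(\xi)|\ge1/4$ for large $j$. This is a contradiction. □

**Theorem 3.5.** *Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $\mathcal F$ be a family, for example the tanh networks of a fixed architecture. There is $C=C(D,\mathcal F)$ such that*

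$$
\|v\|_{2,D}\le C\big(\|\Delta v\|_{0,D}+\|v\|_{0,D}\big)\qquad\text{for all }v\in\mathcal F .
$$

*Proof.* We may assume that $\mathcal F$ is invariant. Let $\rho(x)=\operatorname{dist}(x,\partial D)$. Local graph coordinates provide $\kappa\in(0,1)$ and $r_0>0$ with the following property. For each $x\in D$ with $\rho(x)\le r_0$ there is a unit vector $\mathbf e_x$ such that

$$
x+s\mathbf e_x\in D,\qquad \rho(x+s\mathbf e_x)\ge\kappa(\rho(x)+s)\qquad\text{for }-\rho(x)/2\le s\le r_0 .\tag{3.2}
$$

They also give

$$
|\{x\in D\cap B(y,R):\rho(x)<t\}|\le CtR^{d-1}.\tag{3.3}
$$

Fix a unit vector $\mathbf e$, and let $Q=\bigcup_{0<s\le1}B(s\mathbf e,\kappa s/2)$, which is convex. For $0<\delta\le1/2$, let $B_\delta=B(\delta\mathbf e,\kappa\delta/4)\Subset Q$. We write $\langle\cdot\rangle_G$ for the mean over $G$.

*Step 1: a local inequality.* Let $C_1=2C_0^2|Q|$, which does not depend on $\delta$. We claim that for each $\delta$ there is $C_\delta$ with

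$$
\langle|D^2v|^2\rangle_{B_\delta}\le C_1\langle|D^2v|^2\rangle_Q+C_\delta\langle|\Delta v|^2\rangle_Q\qquad(v\in\mathcal F).\tag{3.4}
$$

Otherwise there are $v_j\in\mathcal F$ with

$$
\|D^2v_j\|_{0,Q}=1,\qquad \|\Delta v_j\|_{0,Q}\to0,\qquad \langle|D^2v_j|^2\rangle_{B_\delta}\ge2C_0^2 .
$$

After subtracting affine functions, a subsequence converges weakly in $H^2(Q)$ to a harmonic function $u$ with $\|D^2u\|_{0,Q}\le1$. The convergence is uniform because $d\le3$. It is strong in $H^2(B_\delta)$ by the interior estimate for $\Delta$. Thus $\langle|D^2u|^2\rangle_{B_\delta}\ge2C_0^2$, contrary to Lemma 3.4.

*Step 2: transport to the boundary.* Let $x\in D$ satisfy $\rho(x)<2\delta r_0$, and put $r=\rho(x)/(2\delta)$. Take a similarity of ratio $r$ that sends the point $\delta\mathbf e$ to $x$ and the direction $\mathbf e$ to $\mathbf e_x$. It maps $B_\delta$ onto $B(x,\kappa\rho(x)/8)$ and $Q$ onto a set $Q_x$. By invariance, (3.4) holds for these two sets with the same constants.

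Each $y\in Q_x$ lies in $B(x+(s-\rho(x)/2)\mathbf e_x,\kappa s/2)$ for some $s\in(0,r]$. By (3.2), we have $y\in D$ and $\rho(y)\ge\kappa(\rho(x)+s)/2$. Moreover, $|y-x|\le(\rho(x)+3s)/2$, and so $\rho(y)\le3r$. Consequently,

$$
|x-y|\le3\rho(y)/\kappa,\qquad \rho(x)\ge2\delta\rho(y)/3 .\tag{3.5}
$$

For fixed $y$, let $X_y$ be the set of $x\in D$ that satisfy (3.5). Splitting $X_y$ dyadically according to $\rho(x)$ and using (3.3), we obtain

$$
\int_{X_y}\Big(\frac{2\delta}{\rho(x)}\Big)^d\,dx\le C\delta^d\rho(y)^{d-1}(\delta\rho(y))^{1-d}=C\delta .\tag{3.6}
$$

*Step 3: absorption.* In the transported inequality (3.4), enlarge the integrals over $Q_x$ to all $y\in D$ satisfying (3.5). Then integrate over $\{\rho(x)<2\delta r_0\}$. Since $|Q_x|=r^d|Q|$, Fubini's theorem and (3.6) bound the right side by

$$
C\delta\|D^2v\|_{0,D}^2+C_\delta'\|\Delta v\|_{0,D}^2,
$$

with $C$ independent of $\delta$.

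If $\rho(y)<\delta r_0$, every $x\in B(y,\kappa\rho(y)/16)$ lies in the region of integration and satisfies $y\in B(x,\kappa\rho(x)/8)$. Hence the left side is at least $c\int_{\{\rho<\delta r_0\}}|D^2v|^2$, with $c$ independent of $\delta$.

Fix $\delta$ with $C\delta\le c/2$. On $\{\rho\ge\delta r_0\}$ we use the interior estimate for $\Delta$. Absorbing the term $\frac12\|D^2v\|_{0,D}^2$ and interpolating the first derivatives completes the proof. □

### 3.3. Linear error bound for a fixed architecture

**Theorem 3.6.** *Fix $n$ and $N$.*

*(a) There is $C(n,N)$, independent of $f$ and $g$, such that*

$$
\|\phi-\psi\|_{2,\Omega^\pm}^2\le C(n,N)\big(\mathcal R(\phi)+\mathcal R(\psi)\big)\qquad\text{for all }\phi,\psi\in\mathcal N^\pm_{n,N}.
$$

*(b) If $T\in H^2(\Omega^\pm)$, there is $C(n,N,T)$ such that*

$$
\|T-\phi\|^2_{2,\Omega^\pm}\le C(n,N,T)\,\mathcal R(\phi)\qquad\text{for all }\phi\in\mathcal N^\pm_{n,N}.
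$$

*In particular, $K_1(n,N)<\infty$.*

*Proof.* (a) Since $\mathcal R_0(\phi-\psi)\le2\mathcal R(\phi)+2\mathcal R(\psi)$, it suffices to show $\|v\|^2_{2,\Omega^\pm}\le C\mathcal R_0(v)$ for $v=\phi-\psi$.

Otherwise there are such differences $v_j$ with $\|v_j\|_{2,\Omega^\pm}=1$ and $\mathcal R_0(v_j)\to0$. The normalization is possible by scaling the output layers. A weak limit in $H^2(\Omega^\pm)$ has $\mathcal R_0=0$, so it vanishes by Lemma 3.1. Thus $v_j\to0$ in $L^2(\Omega)$. Theorem 3.5, applied on $\Omega^+$ and on $\Omega^-$, gives $\|v_j\|_{2,\Omega^\pm}\to0$, a contradiction.

(b) Let $\mathcal R_*=\inf_{\mathcal N^\pm_{n,N}}\mathcal R$. If $\mathcal R_*=0$, a minimizing sequence $\psi_j$ is Cauchy in $H^2(\Omega^\pm)$ by (a). Its limit solves (2.1), and so equals $T$ by Lemma 3.1. We pass to the limit in (a).

If $\mathcal R_*>0$, fix $\psi$ with $\mathcal R(\psi)\le2\mathcal R_*$. Then (a) gives

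$$
\|T-\phi\|_{2,\Omega^\pm}^2\le\big(2\|T-\psi\|^2_{2,\Omega^\pm}/\mathcal R_*+6C(n,N)\big)\mathcal R(\phi).\qquad\square
$$

The next result shows that the architecture in the approximation theorem [1, Theorem 3.6] must usually grow.

**Corollary 3.7.** *Let $f$ be piecewise polynomial. Then $\inf_{\mathcal N^\pm_{n,N}}\mathcal R=0$ for some $(n,N)$ if and only if (2.1) has a piecewise polynomial solution.*

*Proof.* If the infimum is zero, a minimizing sequence $\psi_j$ converges in $H^2(\Omega^\pm)$, and hence uniformly, to a solution $T$. Choose polynomials $q^\pm$ with $-k^\pm\Delta q^\pm=f^\pm$. Lemma 3.3, applied to $\psi_j^\pm-q^\pm$, shows that $T^\pm$ are polynomials.

Conversely, if $T^\pm$ are polynomials, then so is

$$
T^{aug}=\tfrac{1+z}2T^++\tfrac{1-z}2T^- .\tag{3.7}
$$

By Lemma B.1(d), it is a $C^2$-limit of networks with one hidden layer of some fixed width $N_T$. □

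## 4. Lower bounds and examples

In Subsections 4.1 and 4.2, $T$ is piecewise polynomial and $N_T$ is as above. This covers $T=0$ and the circular inclusion of [1, Example 4.1].

### 4.1. An almost harmonic boundary layer

The example is a high power of a fixed complex polynomial, cut off where it is exponentially small. It sits in the middle of a face and does not use the corners of $\Omega$.

**Lemma 4.1.** *There are $\nu_0,c,C>0$ with the following property. Let $n\ge2$, let $m\ge3$ be odd, and put*

$$
\nu=m^n,\qquad\Lambda=(m+2)!\,\nu^3 .
$$

*If $\nu\ge\nu_0$, $N\ge4m+4+N_T$ and $e^{-\nu/48}\le h\le1$, then some $\phi\in\mathcal B_{n,N}$ satisfies*

$$
\mathcal R(\phi)\le Ch^3,\qquad\|T-\phi\|^2_{1,\Omega^\pm}\ge c\Lambda^{-2}h^2 .
$$

*Proof.* Put $A=(m+2)!$. Since $m\le\sqrt\nu$, we have $\ln\Lambda=o(\nu)$ as $\nu\to\infty$, uniformly in $n$ and $m$.

*Step 1: the profile.* For $\zeta=s+it$ with $s\ge0$, define

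$$
p(\zeta)=1-\zeta+\zeta^2,\qquad P=\operatorname{Re}p(\zeta)^\nu,\qquad
\chi=e^{-\nu/2}\big(e^{\nu s}+e^{\nu t}+e^{-\nu t}\big),
$$

$$
\Psi=\frac{\tanh^{(m)}}{\tanh^{(m)}(0)},\qquad\eta=\Psi(\chi),\qquad V=\eta P .
$$

The denominator is a nonzero integer because $m$ is odd. Cauchy's estimates on discs of radius one give $|\Psi^{(j)}(y)|\le CAe^{-2y}$ for $y\ge0$ and $j\le2$. Since $|\nabla\chi|\le\nu\chi$ and $\Delta\chi=\nu^2\chi$, it follows that

$$
|\eta|\le CAe^{-\chi},\qquad|\nabla\eta|+|\Delta\eta|\le CA\nu^2\chi e^{-\chi}.\tag{4.1}
$$

Let $r=\max(s,|t|)$ and $\sigma=r-1/2$. For $r\le1/2$, the number $a=1-s+s^2$ lies in $[3/4,1-s/2]$, and so

$$
|p|^2=(a-t^2)^2+t^2(1-2s)^2\le1-\frac s2-\frac{t^2}4\le e^{-r^2/4}.
$$

For $r>1/2$, we expand $p$ about the nearest point of $\{r\le1/2\}$. That point is at distance at most $\sqrt2\sigma$, and $|p'|\le\sqrt2$ there. Hence

$$
|p|\le e^{-1/32}+2\sigma+2\sigma^2\le e^{-1/32+3\sigma}.
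$$

Put $\mu=e^{-r^2/8}$ for $r\le1/2$ and $\mu=e^{-1/32+3\sigma}$ for $r>1/2$. Then $|p|\le\mu$ and $|p'|\le C\mu$, so

$$
|P|+|\nabla P|\le C\nu\mu^\nu.\tag{4.2}
$$

We have $e^{\nu\sigma}\le\chi\le3e^{\nu\sigma}$. For $r\le1/2$, this gives $\chi\le3$ and $\chi\mu^\nu\le3e^{-\nu/32}$, while $\mu^\nu\le1$. For $r>1/2$, with $y=\nu\sigma$, it gives

$$
(1+\chi)e^{-\chi}\mu^\nu\le4e^{-\nu/32}\exp(4y-e^y)\le Ce^{-\nu/32}e^{-r}.
$$

As $P$ is harmonic, $\Delta V=P\Delta\eta+2\nabla\eta\cdot\nabla P$. So (4.1) and (4.2) yield, on the whole half-plane,

$$
|V|+|\nabla V|\le C\Lambda e^{-r},\qquad|\Delta V|\le C\Lambda e^{-\nu/32}e^{-r}.\tag{4.3}
$$

On the half-disc $|\zeta|\le1/(10\nu)$, we have $|p^{\nu-1}p'+1|<1/2$, and hence $\partial_sP\le-\nu/2$. There also $|P|\le1$ and $|\eta-1|+|\nabla\eta|\le CA\nu e^{-\nu/2}$. For $\nu\ge\nu_0$, we conclude that $\partial_sV\le-\nu/4$ on this half-disc. Therefore

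$$
\int_{|\zeta|\le1/(10\nu),\ s>0}|\nabla V|^2\ge c.\tag{4.4}
$$

*Step 2: scaling.* On both subdomains, let

$$
v(x)=c_0h\Lambda^{-1}V\Big(\frac{1+x_1}h,\frac{x_2}h\Big).
$$

By (4.3), we can fix $c_0$ so that $\|v\|_{C^1(\Omega^\pm)}\le1/2$. Since $\Gamma$ has positive distance from $\partial\Omega$, (4.3) also gives

$$
\mathcal R_0^\Omega(v)\le Ce^{-\nu/16}\le Ch^3,\qquad\mathcal R_0^\partial(v)\le Ch^3,\qquad\mathcal R_0^\Gamma(v)\le Ce^{-c/h}\le Ch^3 .
$$

By (4.4), $\|v\|^2_{1,\Omega^\pm}\ge c\Lambda^{-2}h^2$.

*Step 3: the network.* We apply Lemma B.1 layer by layer.

- The first layer realizes $w=p(\zeta)^m$ with $4m+1$ nodes, $\chi$ with 3 nodes, and $T^{aug}$ with $N_T$ nodes.
- Each of the next $n-2$ layers replaces $w$ by $w^m$ with $2m+1$ nodes, and copies $\chi$ and $T^{aug}$.
- The last hidden layer realizes $\Psi(\chi)\operatorname{Re}w^m$ with $2m+1$ nodes, and copies $T^{aug}$.

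Thus $T+v$ is a piecewise $C^2$-limit of $\mathcal N^\pm_{n,N}$. Any sufficiently close network has the stated properties. □

### 4.2. Sharpness of the exponents

**Theorem 4.2.** *Let $T$ be piecewise polynomial and $2/3<\beta\le1$. There is $N_0$, independent of $n$, such that for all $n\ge2$ and $N\ge N_0$,*

$$
\exp\Big(\frac{3\beta-2}{50}\Big(\frac N5\Big)^n\Big)\le K_\beta(n,N)<\infty .
$$

*Proof.* Finiteness follows from Theorem 3.6, since the error is bounded on $\mathcal B_{n,N}$. For the lower bound, let $m$ be the largest odd integer with $4m+4+N_T\le N$. For large $N$ we have $m\ge N/5$. Lemma 4.1 with $h=e^{-\nu/48}$ gives

$$
K_\beta(n,N)\ge c\Lambda^{-2}e^{(3\beta-2)\nu/48}.
$$

The claim follows because $\ln\Lambda=o(\nu)$ and $\nu\ge N^2/25$. □

At a fixed large width, $\ln K_\beta$ therefore grows at most quadratically with the depth when $\beta\le2/3$, and at least exponentially when $\beta>2/3$.

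**Theorem 4.3.** *Let $T$ be piecewise polynomial. There is $S_0$ such that the following hold as $\varepsilon\to0$.*

*(a) For fixed $S\ge S_0$, we have $c\varepsilon\le E(\varepsilon,S)\le C(S)\varepsilon$.*

*(b) If $S_0\ln\ln(1/\varepsilon)\le S=o(\sqrt{\ln(1/\varepsilon)})$, then $E(\varepsilon,S)=\varepsilon^{2/3+o(1)}$.*

*(c) Without a restriction on the size, $c\varepsilon^{1/2}\le E(\varepsilon,\infty)\le C\varepsilon^{1/2}$.*

*Proof.* (a) The upper bound is Theorem 3.6, applied to finitely many architectures. For the lower bound, approximate $T+c\sqrt\varepsilon$ in $C^2$ by networks with $N_T$ nodes.

(b) Theorem 3.2 gives $E\le C4^{S^2}\varepsilon^{2/3}=\varepsilon^{2/3-o(1)}$. For the lower bound, use Lemma 4.1 with $m=3$, $N=16+N_T$ and $h=c\varepsilon^{1/3}$. Let $n$ be the least integer with $3^n\ge48\ln(1/h)$. Then $nN\le S_0\ln\ln(1/\varepsilon)$ and $\Lambda\le C\ln^3(1/\varepsilon)$. Hence

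$$
E(\varepsilon,S)\ge c\,\varepsilon^{2/3}\ln^{-6}(1/\varepsilon).
$$

(c) The upper bound is $K_{1/2}\le C$. For the lower bound we use an oscillating harmonic function, in the spirit of [4]:

$$
v=c_0\lambda^{-1}e^{-\lambda(1+x_1)}\sin(\lambda x_2),\qquad\lambda\ge1 .
$$

For small $c_0$ it satisfies $\|v\|_{C^1(\Omega^\pm)}\le1/2$, $\mathcal R_0(v)\le C\lambda^{-2}$ and $\|v\|_{1,\Omega^\pm}^2\ge c\lambda^{-1}$. Take $\lambda=C\varepsilon^{-1/2}$. Polynomials are dense in $C^2$, so Lemma B.1(d) lets us approximate $T+v$ by networks. □

### 4.3. Two further examples

**Example 4.4** (The activation matters). Replace tanh by arctan, and take $T=0$. With $\zeta=s+it=(1+x_1+ix_2)/h$, let

$$
v=c_0h\operatorname{Re}(1+\zeta)^{-2}=c_0h\,\frac{a-b}{(a+b)^2},\qquad a=(1+s)^2,\quad b=t^2 .
$$

This function is harmonic. For small $c_0$ and $h\le1$, it satisfies

$$
\|v\|_{C^1(\Omega^\pm)}\le\tfrac12,\qquad\mathcal R_0(v)\le Ch^3,\qquad\|v\|_{1,\Omega^\pm}^2\ge ch^2 .
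$$

As $\tau\to0$, we have, locally in $C^2$ and for $a+b>0$,

$$
-2\tau^{-2}\big(\arctan(1+\tau y)+\arctan(1-\tau y)-\tfrac\pi2\big)\to y^2,
$$

$$
\tau^{-2}\Big(\arctan\Big(\frac{a+b}\tau+a-b\Big)-\arctan\frac{a+b}\tau\Big)\to\frac{a-b}{(a+b)^2}.
$$

Hence $v$ is a $C^2$-limit of arctan networks with four nodes in the first hidden layer and two in the second. Letting $h\to0$ gives $K_\beta(2,4)=\infty$ for every $\beta>2/3$. Arctan is a Pfaffian function, so Theorem 3.6 cannot follow from bounds on oscillation alone.

**Example 4.5** (Disc in a uniform field). Let $d=2$, $\Omega^-=B(0,r_0)$, $f=0$ and $g=x_1$. If $T$ is a piecewise polynomial solution, the maximum principle on $\Omega$ gives $T^+=x_1$. Continuity of the flux gives $T^-=(k^+/k^-)x_1+\text{const}$. The Kapitza condition then holds exactly when the constant vanishes and

$$
\alpha=r_0\Big(\frac1{k^+}-\frac1{k^-}\Big).
$$

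This is the resistance at which the inclusion is neutral (compare [18]). By Corollary 3.7, one fixed architecture reaches arbitrarily small residuals for this value of $\alpha$. For every other value, each tanh architecture has a positive lower bound on its residual.

## 5. Conclusions

The square root in the estimate of [1] is optimal only if the constant must be independent of the architecture. The exponent $2/3$ holds with an explicit constant. The exponent $1$ holds for every fixed tanh architecture, but the constant is then at least doubly exponential in the depth for sufficiently wide networks.

The results have three limitations. First, the constants in Theorems 3.5 and 3.6 come from compactness, and we have no explicit upper bound for them. Second, Theorem 4.3 does not determine $E(\varepsilon,S)$ between its three regimes. Third, we study the exactly integrated residual and worst-case networks with unrestricted weights. We make no claim about quadrature errors or about the networks that a given optimizer finds.

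## Appendix

### A. Limits of networks of fixed size

Let $\mathcal A$ be the union of all families. It is an algebra of real analytic functions on $\mathbb R^d$, closed under $\exp$, $\tanh$ and differentiation. Its elements are definable in the real exponential field $\mathbb R_{\exp}$, which is o-minimal [19].

We represent diverging weights by surreal numbers. The following facts are taken from [20, Chapters 5 and 10] and [21].

- **(S1)** The surreal numbers are the Hahn series $\sum c_{\mathfrak m}\mathfrak m$, with real coefficients and reverse well-ordered support, over an ordered multiplicative group $\mathfrak M$ of monomials. They carry an exponential that extends the real one and is given by its Taylor series on infinitesimals. If all monomials of $y$ exceed $1$, then $\exp y\in\mathfrak M$.
- **(S2)** The surreal numbers of countable length form an exponential subfield $\mathbb K$, which is an elementary extension of $\mathbb R_{\exp}$. Its elements have countable support. Any two countable subsets $L<R$ of $\mathbb K$ are separated by an element of $\mathbb K$.

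In an o-minimal structure, one-variable types over a definably closed set are determined by cuts. So (S2) implies that $\mathbb K$ is $\aleph_1$-saturated. That is, a countable system of first-order conditions is solvable in $\mathbb K$ whenever each finite subsystem is. The bookkeeping below follows the theory of Noetherian series [22].

**Lemma A.1.** *Let $u$ be real analytic on a connected open set $U$. If functions from one family converge to $u$ uniformly on a closed ball $B\subset U$, then $u$ is the restriction of an element of $\mathcal A$.*

*Proof.* Let the functions be $F(\cdot,\theta^{(j)})$, and put $\epsilon_j=\sup_{i\ge j}\sup_B|F(\cdot,\theta^{(i)})-u|$. The conditions

$$
\forall x\in B:\quad|F(x,\theta)-F(x,\theta^{(j)})|\le2\epsilon_j\qquad(j=1,2,\dots)
$$

are finitely satisfiable, so they have a solution $\theta\in\mathbb K^p$. For every real $x\in B$, the difference $F(x,\theta)-u(x)$ is infinitesimal. Thus $u(x)$ is the coefficient of the monomial $1$ in $F(x,\theta)$.

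*Step 1: expandable functions.* Let $G\subset\mathbb R^d$ be nonempty. Call a surreal-valued function $h$ on $G$ *expandable* if

$$
h(x)=\sum_{i\in I}a_i(x)\,\mathfrak m_i(x),\qquad a_i\in\mathcal A,\quad\mathfrak m_i:G\to\mathfrak M,
$$

where $I$ is countable and is well partially ordered by the relation

$$
i\preceq j\iff i=j\ \text{ or }\ \mathfrak m_i(x)>\mathfrak m_j(x)\text{ for all }x\in G .
$$

This means that every infinite sequence in $I$ has an earlier term $\preceq$ a later one. It ensures that the sum is defined as a Hahn series at each $x$. No regularity of the maps $\mathfrak m_i$ is required.

Coordinates and constants from $\mathbb K$ are expandable, and restriction to a subset preserves expandability. Sums and products of expandable functions are expandable, since disjoint unions and products of two well partial orders are well partial orders.

If all $\mathfrak m_i<1$ on $G$ and $b_l\in\mathcal A$, then $\sum_{l\ge0}b_lh^l$ is expandable too. Its terms are indexed by finite words in $I$, which are well partially ordered by embedding (Higman's lemma [23]). A strict embedding strictly decreases the product of the monomials at every point of $G$.

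*Step 2: splitting.* Let $h$ be expandable and $x\in G$. The set $\{i:\mathfrak m_i(x)=1\}$ is an antichain, so it is finite. The set $\{i:\mathfrak m_i(x)<1\}$ is upward closed, so it is determined by its finitely many minimal elements. These two sets therefore take only countably many values as $x$ varies. Hence $G$ splits into countably many pieces, on each of which

$$
h=h_\infty+a+h_-.\tag{A.1}
$$

Here $a\in\mathcal A$, and $h_\infty$ and $h_-$ are fixed subsums with monomials $>1$ and $<1$, respectively. Splitting again, we may assume that $h_\infty$ is positive, negative or zero throughout each piece.

*Step 3: exp and tanh.* On such a piece,

$$
\exp h=e^{h_\infty}e^a\sum_{l\ge0}h_-^l/l!
$$

is expandable, because $e^{h_\infty}$ takes values in $\mathfrak M$.

If $h_\infty=0$, then $\tanh h=\sum_l\tanh^{(l)}(a)h_-^l/l!$ is expandable. If $h_\infty>0$, then $w=\exp(-2h)$ has an expansion with all monomials $<1$, so $\tanh h=1+2\sum_{l\ge1}(-w)^l$ is expandable. The case $h_\infty<0$ follows by oddness.

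*Step 4: conclusion.* By induction on the formula $F$, the ball $B$ is a countable union of sets on which $F(\cdot,\theta)$ has the form (A.1). On each of them $u=a$ for some $a\in\mathcal A$. So one of countably many closed sets $\{x\in B:u(x)=a(x)\}$ has positive measure. By analyticity, $u=a$ on $U$. □

*Proof of Lemma 3.3.* By Lemma A.1, we may assume that $u\in\mathcal A$. Then $u$ is harmonic on $\mathbb R^d$. We may also assume that $u\not\equiv0$. All cones below are open circular cones with vertex $0$.

We first note that if $0\not\equiv w\in\mathcal A$, then every cone contains a subcone in which $w$ has a strict constant sign for large $|x|$. Indeed, the definable set

$$
\{(\xi,s)\in S^{d-1}\times(0,\infty):w(\xi/s)=0\}
$$

has dimension at most $d-1$. Its frontier has dimension at most $d-2$ [24, Chapter 4, Theorem 1.8]. So its closure misses some point $(\xi,0)$ with $\xi$ in the given cone.

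Apply this observation to $u$. Harnack's inequality gives $|u(x)|\le C|x|^l$ for large $|x|$ in a smaller cone, for some integer $l\ge0$. Let $w$ be any derivative of $u$ of order $l+1$. Interior estimates give

$$
|w(x)|\le C/|x|\tag{A.2}
$$

for large $|x|$ in a still smaller cone.

Suppose that $w\not\equiv0$. After shrinking the cone once more and possibly changing sign, we have $w>0$ for large $|x|$ in a cone $\mathcal C$. Fix $\mathbf e\in\mathcal C$, and put $w_t(x)=w(tx)/w(t\mathbf e)$. By Harnack's inequality, these harmonic functions are locally bounded above and away from zero on $\mathcal C$ as $t\to\infty$. For each $x$, the definable function $t\mapsto w_t(x)$ is eventually monotone. Hence $w_t$ converges locally uniformly to a positive harmonic function $W$, which satisfies

$$
W(\mathbf e)=1,\qquad W(sx)=W(s\mathbf e)W(x)\quad(s>0).
$$

The functions $w_t$ lie in one family. By Lemma A.1, $W$ extends continuously to the origin. Since $W(2^{-j}\mathbf e)=W(2\mathbf e)^{-j}$, this forces $W(2\mathbf e)\ge1$. Thus $w(2t\mathbf e)\ge\frac23w(t\mathbf e)$ for all large $t$, which contradicts (A.2). So every derivative of $u$ of order $l+1$ vanishes. □

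### B. Building blocks for the examples

We say that a map is *realized with $J$ nodes* if it is a $C^2_{loc}$-limit of networks with one hidden layer of $J$ nodes. We identify $\mathbb C$ with $\mathbb R^2$. When maps are realized in parallel, their numbers of nodes add. A composition of $n$ realized maps is a $C^2_{loc}$-limit of networks with $n$ hidden layers. The constructions below are variants of the usual difference quotients (see [25]).

**Lemma B.1.** *Let $L\ge1$.*

*(a) The maps $y\mapsto y$ and $y\mapsto e^y$ are each realized with one node.*

*(b) The map $(w,b)\mapsto\tanh^{(L)}(b)\,w^L$ on $\mathbb C\times\mathbb R$ is realized with $2L+1$ nodes.*

*(c) Every complex polynomial in $w$ of degree at most $L$ is realized with $2L+1$ nodes.*

*(d) Every real polynomial in several variables is realized with finitely many nodes.*

*Proof.* For (a), let $\tau\downarrow0$ in $\tau^{-1}\tanh(\tau y)$ and in

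$$
\frac1{2\tau}\Big(1+\tanh\frac{y+\ln\tau}2\Big)=\frac{e^y}{1+\tau e^y}.
$$

Next, put $J=2L+1$ and $\omega=e^{2\pi i/J}$. For $0\le a\le L$, we claim that, as $\tau\to0$,

$$
\frac{2^aa!}{J\tau^a}\sum_{j=0}^{J-1}\omega^{ja}\tanh\big(b+\tau\operatorname{Re}(\omega^{-j}w)\big)\longrightarrow\tanh^{(a)}(b)\,w^a .
$$

Expand the sum in powers $\tau^l$. For $l\le a$, the monomial $w^q\bar w^{\,l-q}$ carries the factor $\sum_j\omega^{j(a+l-2q)}$. Since $0\le a+l-2q<J$, this factor vanishes unless $q=l=a$. The sum is analytic in $(\tau,w,b)$, so the convergence holds in $C^2_{loc}$.

Taking $a=L$ proves (b). The nodes do not depend on $a$, so (c) follows by fixing a $b$ at which no derivative of tanh of order at most $L$ vanishes. Finally, every real polynomial is a linear combination of powers of affine functions, which gives (d). □

## References

1. H. Oh, G. Jo, Physics-informed neural network for the heat equation under imperfect contact conditions and its error analysis, *AIMS Math.*, **10** (2025), 7920–7940.
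2. W. F. Hu, T. S. Lin, M. C. Lai, A discontinuity capturing shallow neural network for elliptic interface problems, *J. Comput. Phys.*, **469** (2022), 111576.
3. S. Mishra, R. Molinaro, Estimates on the generalization error of physics-informed neural networks for approximating PDEs, *IMA J. Numer. Anal.*, **43** (2023), 1–43.
4. J. Müller, M. Zeinhofer, Notes on exact boundary values in residual minimisation, *Proc. Mach. Learn. Res.*, **190** (2022), 231–240.
5. S. Wu, A. Zhu, Y. Tang, B. Lu, Convergence of physics-informed neural networks applied to linear second-order elliptic interface problems, arXiv:2203.03407.
6. A. Bonito, R. DeVore, G. Petrova, J. W. Siegel, Convergence and error control of consistent PINNs for elliptic PDEs, arXiv:2406.09217.
7. N. Tepakbong, J. Fan, X. Zhou, D. X. Zhou, $H^2(\Omega)$ a priori error bounds for boundary-adapted PINNs solving elliptic Dirichlet problems, arXiv:2607.19167.
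8. L. Ling, S. Ma, Y. Sun, Stable admissible neural classes and convergent physics-informed neural networks, arXiv:2611.24355.
9. P. Petersen, M. Raslan, F. Voigtlaender, Topological properties of the set of functions generated by neural networks of fixed size, *Found. Comput. Math.*, **21** (2021), 375–444.
10. D. Fernández, Singular parameters and missing limits in neural PDE solvers, arXiv:2610.06770.
11. K. T. Smith, Formulas to represent functions by their derivatives, *Math. Ann.*, **188** (1970), 53–77.
12. T. Borgard, C. Miller, Harmonic exponential terms are polynomial, preprint.
13. H. Wang, Continuous first-order logic of abstract harmonic spaces, arXiv:2604.14020.
14. D. Yarotsky, Structure of universal formulas, *Adv. Neural Inf. Process. Syst.*, **36** (2023), arXiv:2311.03910.
15. L. Simon, Schauder estimates by scaling, *Calc. Var. Partial Differential Equations*, **5** (1997), 391–407.
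16. M. Karpinski, A. Macintyre, Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks, *J. Comput. Syst. Sci.*, **54** (1997), 169–176.
17. A. Gabrielov, N. Vorobjov, Complexity of computations with Pfaffian and Noetherian functions, in *Normal forms, bifurcations and finiteness problems in differential equations*, Kluwer, 2004, 211–250.
18. S. Torquato, M. D. Rintoul, Effect of the interface on the properties of composite media, *Phys. Rev. Lett.*, **75** (1995), 4067–4070.
19. A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.*, **9** (1996), 1051–1094.
20. H. Gonshor, *An introduction to the theory of surreal numbers*, Cambridge Univ. Press, 1986.
21. L. van den Dries, P. Ehrlich, Fields of surreal numbers and exponentiation, *Fund. Math.*, **167** (2001), 173–188; erratum, **168** (2001), 295–297.
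22. J. van der Hoeven, Operators on generalized power series, *Illinois J. Math.*, **45** (2001), 1161–1190.
23. G. Higman, Ordering by divisibility in abstract algebras, *Proc. London Math. Soc.*, **2** (1952), 326–336.
24. L. van den Dries, *Tame topology and o-minimal structures*, Cambridge Univ. Press, 1998.
25. T. De Ryck, S. Lanthaler, S. Mishra, On the approximation of functions by tanh neural networks, *Neural Netw.*, **143** (2021), 732–750.
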